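# The distance to the classification boundary of random deep neural networks, for every activation function and depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits of an input string must be flipped to change the label assigned by a random wide deep neural network. Let $n$ be the length of the string, $F$ the normalized kernel of the network, and $H$ the Hamming distance to the nearest string with the opposite label. For $h=o(n)$, we prove that the event $H\le h$ has a sharp threshold when the normalized output at the given string equals
$$z_h=\frac{\sqrt{2\,(1-F(1-4h/n))\ln\binom nh}}{F(1-2h/n)} .$$
We also find the typical number of oppositely labeled strings at distance $h$. The error bounds are the same for all activation functions and all depths. This strengthens the theorem of De Palma, Kiani and Lloyd, which computes the average number of such strings for a fixed kernel with $F'(1)<\infty$ and bounds $H$ only from below. For the sign activation with $L$ hidden layers, $H$ has order $n^{1/(2^L+1)}$ up to logarithms, and the average number predicts the wrong constant. For ReLU networks without biases, the $\sqrt{n/\ln n}$ law changes at depth $(n\ln n)^{1/4}$. At fixed ReLU depth, we prove a central limit theorem for $H$ given the output, with an explicit center and fluctuations of order $n^{1/4}(\ln n)^{-5/4}$. For sign and ReLU networks without biases, these limit laws also hold at polynomial width.

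## 1 Introduction

One proposed explanation for the generalization of deep neural networks is that a random choice of the parameters already tends to produce a simple function [1]. For classifiers of bit strings, a natural measure of simplicity is the least number $H$ of bit flips that changes the label of a given string. For a uniformly random classifier, $H=1$ with overwhelming probability.

De Palma, Kiani and Lloyd [2] studied $H$ for infinitely wide networks. Their main theorem conditions on the normalized output $z$ at the given string and computes the *average* number of oppositely labeled strings at distance $a\sqrt{n/\ln n}$. This average tends to zero for $a<z/(2\sqrt{F'(1)})$ and diverges otherwise.

A vanishing average gives a lower bound on $H$. A diverging average does not give an upper bound, because the outputs on nearby strings are strongly correlated and rare networks can dominate the average. Moreover, the theorem requires a fixed kernel with $F'(1)<\infty$, which excludes threshold units and depths that grow with $n$. It also gives no information on the fluctuations of $H$.

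### 1.1 Our contribution

- We prove a two-sided, non-asymptotic threshold theorem for $H$ and compute the *typical* number of oppositely labeled strings (Theorem 1). It covers every sublinear distance, from $h=1$ upwards. It requires no regularity of the activation function, and its constants do not depend on the network.
- We obtain a necessary and sufficient condition for $H$ to diverge along an arbitrary sequence of networks (Corollary 1).
- At fixed depth, the scaling $\sqrt{n/\ln n}$ holds if and only if $F'(1)<\infty$. For kernels with a power-law singularity we find the exponent and the exact prefactor (Corollary 2). For ReLU networks without biases we find the asymptotics at every depth $L=o(\sqrt n)$ (Corollary 3).
- In the setting of [2], we prove a central limit theorem for $H$ (Theorem 2).
- For sign and ReLU networks without biases, we transfer these laws to polynomial width (Theorem 3). For the sign activation, width $n^{2/3}\ln n$ suffices, and with one hidden layer the exponent $2/3$ is optimal.

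### 1.2 Further related works

The closest later work is [3], which gives lower bounds on the $\ell^p$ distance to the boundary for continuous inputs. We borrow its first step: condition on the output at the given input, and apply Gaussian concentration to the remaining process. That work then uses Dudley's bound, which is one-sided and does not give sharp constants.

Small Euclidean adversarial perturbations of random networks are constructed in [4, 5, 6, 7]. Ref. [8] considers perturbations of few coordinates, but allows them to have unbounded size. The sensitivity of deep sign networks to *random* bit flips is studied in [9, 10]. In fixed input dimension, Ref. [11] shows that irregular activation functions produce fractal boundaries. Corollary 2 exhibits a related dichotomy on the high-dimensional cube.

Our threshold has the form of the ground state energy of Derrida's random energy model [12]. Agreement with that model at leading order is known for other sparse Gaussian optimization problems, such as large average submatrices and subtensors [13, 14]. Our main tools are the Gaussian comparison inequalities of [15, 16].

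## 2 Setup and Gaussian process approximation

We use the model of [2]. A network with $L$ hidden layers of widths $n_1,\dots,n_L$ computes
$$\phi^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad \phi^{(l)}(x)=W^{(l)}\tau\big(\phi^{(l-1)}(x)\big)+b^{(l)},\quad l=2,\dots,L+1,$$
with $n_0=n$ and $n_{L+1}=1$. All parameters are independent centered Gaussians. The weights of layer $l$ have variance $\sigma_w^2/n_{l-1}>0$, and the biases have variance $\sigma_b^2\ge0$. The label of $x\in\{-1,1\}^n$ is the sign of $\phi(x)=\phi^{(L+1)}(x)$.

We assume only that $\tau$ is square integrable with respect to every centered Gaussian measure and is not almost everywhere constant. Throughout, $Z$ is a standard Gaussian variable and $\Phi$ is its distribution function.

Except in Theorem 3, we work in the infinite-width model. There $\phi$ is the centered Gaussian process with
$$\mathbb E\,\phi(x)\phi(y)=Q\,F(x\cdot y/n),\qquad F(1)=1,$$
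where $Q$ and $F$ are recalled in Appendix A. We put
$$D(s)=1-F(1-2s/n).$$
On $[0,n/2]$ this function is strictly increasing and concave, with $D(0)=0$ and $D\le1$ (Appendix A).

Fix a string $x$. Let $\mathcal N_h$ be the number of strings $y$ at Hamming distance exactly $h$ from $x$ with $\phi(x)\phi(y)<0$, and let
$$H=\min\{h:\mathcal N_h>0\},$$
with $H=n$ if no such string exists. We write $\mathbb P_z$ for the law conditioned on $\phi(x)=\sqrt Q\,z$. By symmetry we take $z>0$. For $1\le h\le n/16$, define the increasing sequence
$$z_h=\frac{\sqrt{2D(2h)\ln\binom nh}}{1-D(h)}.\tag{1}$$

## 3 Theoretical results

### 3.1 Closest bit string with a different classification

Our main theorem identifies $z_h$ as the largest output whose sign can be reversed with $h$ flips. It is proved in Appendix B.

**Theorem 1 (universal threshold and typical number).** *There is an absolute constant $C$ such that the following holds for every network of Section 2. Let $1\le h\le n/16$ be an integer, let $\ell=\ln(n/h)$ and $N=\binom nh$, and let $C(\ln\ell)/\ell\le\epsilon\le1$.*

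*(i) If $z\ge(1+\epsilon)z_h$, then $\mathbb P_z(H\le h)\le N^{-\epsilon^2/8}$.*

*(ii) If $0<z\le(1-\epsilon)z_h$, then with $\mathbb P_z$-probability at least $1-4N^{-\epsilon^2/128}$ we have $H\le h$ and*
$$\left|\frac{\ln\mathcal N_h}{\ln N}-\left(1-\frac{z^2}{z_h^2}\right)\right|\le\epsilon .$$

Because the bounds do not depend on $F$, the whole architecture may vary with $n$. The next three corollaries are proved in Appendix C.

**Corollary 1 (arbitrary sequences of networks).** *Let $\tau,L,\sigma_w,\sigma_b$ depend on $n$ in any way.*

*(a) If $1\le h=o(n)$, then $\mathbb P(H\le h)=\mathbb P(|Z|\le z_h)+o(1)$.*

*(b) If $h^*=\min\{h:z_h\ge z\}$ exists and is $o(n)$, then $\mathbb P_z(|H-h^*|\le1+\delta h^*)\to1$ for every $\delta>0$.*

*(c) $H\to\infty$ in probability if and only if $(1-F(1-2/n))\ln n\to0$. Moreover, $\mathbb P(H=1)\to1$ if and only if $(1-F(1-2/n))\ln n\to\infty$.*

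### 3.2 Dependence on the activation function and on the depth

**Corollary 2 (fixed depth).** *Let $F$ be fixed, with $1-F(1-s)\sim c\,s^\alpha$ as $s\downarrow0$ for some $c>0$ and $0<\alpha\le1$. Put*
$$k_n=\left(\frac{(1+\alpha)\,n^\alpha}{2^{1+2\alpha}\,c\,\ln n}\right)^{1/(1+\alpha)}.$$
*For each fixed $z>0$, $H/k_n\to z^{2/(1+\alpha)}$ in $\mathbb P_z$-probability. Without conditioning,*
$$\mathbb EH\sim k_n\,\mathbb E|Z|^{2/(1+\alpha)}.$$
*Furthermore, for every fixed $F$ with $F'(1)=\infty$, $H/\sqrt{n/\ln n}\to0$ in probability.*

If $F'(1)<\infty$, then $\alpha=1$ and $\mathbb EH\sim\sqrt{n/(2\pi F'(1)\ln n)}$, which is the value predicted in [2]. For $\tau=\mathrm{sign}$ and $\sigma_b=0$, we have $\alpha=2^{-L}$ and $c=(8/\pi^2)^{1-\alpha}$. One hidden layer then gives order $n^{1/3}(\ln n)^{-2/3}$, and two give order $n^{1/5}(\ln n)^{-4/5}$. Hence the statement in [2] that the scaling does not depend on the activation function needs the hypothesis $F'(1)<\infty$.

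*Remark 1.* The average number of oppositely labeled strings does not determine $H$ in general. We have
$$\mathbb E_z\mathcal N_h=N\,\Phi\left(-\frac{(1-D(h))\,z}{\sqrt{D(h)(2-D(h))}}\right).$$
For $h\sim ak_n$ this gives $\ln\mathbb E_z\mathcal N_h/\ln N\to1-2^{\alpha-1}z^2/a^{1+\alpha}$. If $\alpha<1$ and $2^{\alpha-1}z^2<a^{1+\alpha}<z^2$, the average grows faster than any power of $n$. Yet with high probability there is no such string within distance $h$.

**Corollary 3 (deep ReLU networks).** *Let $\tau(u)=\max(0,u)$, $\sigma_b=0$ and $L=o(\sqrt n)$, and fix $z>0$. Then $H/h_n\to1$ in $\mathbb P_z$-probability, where for large $n$, $h_n$ is the unique solution in $(0,n/e]$ of*
$$\sqrt{h\ln\frac nh}=z\left(\sqrt{\frac n{8h}}+\frac L{3\pi}\right).$$
*In particular,*
$$h_n\sim\frac z2\sqrt{\frac n{\ln n}}\quad\text{if }L\ll(n\ln n)^{1/4},\qquad h_n\sim\frac{z^2L^2}{9\pi^2\ln(n/L^2)}\quad\text{if }(n\ln n)^{1/4}\ll L\ll\sqrt n .$$

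### 3.3 Fluctuations

We now consider a fixed kernel with
$$F(1-s)=1-\kappa s+O(s^{3/2}),\qquad \kappa=F'(1).\tag{2}$$
This holds for all ReLU networks of fixed depth [2, Proposition 2], and whenever $F''(1)<\infty$. The next theorem is proved in Appendix D.

**Theorem 2 (central limit theorem).** *Assume (2), fix $z>0$, and put*
$$\bar h=n\,\Phi\left(-\sqrt{\ln\frac{2\kappa n}{\pi z^2}}\right).$$
*For every $w\in\mathbb R$,*
$$\lim_{n\to\infty}\mathbb P_z\left(H\le\bar h+w\,\frac{\sqrt{2\bar h}}{\ln n}\right)=\Phi(w).$$

*Remark 2.* The expansion of the Gaussian tail gives
$$\bar h=\frac z2\sqrt{\frac n{\kappa\ln n}}\left(1-\frac{2+\ln(2\kappa/(\pi z^2))}{2\ln n}+O\left(\frac1{\ln^2n}\right)\right).$$
The leading term is the estimate of [2]. The relative fluctuations are smaller than $n^{-1/4}$, so Theorem 2 determines $H$ to all orders in $1/\ln n$.

At $h=\lfloor\bar h\rfloor$ we have $\mathbb P_z(H\le h)\to1/2$, while (1) gives $z/z_h=1-(1+o(1))(\ln\ell)/(4\ell)$. The range of $\epsilon$ in Theorem 1 is therefore optimal up to the value of $C$.

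### 3.4 Finite width

The next theorem concerns the finite network itself, with $Q$ and $F$ keeping their infinite-width values. It is proved in Appendix E.

**Theorem 3 (polynomial width).** *Let $\sigma_b=0$ and fix $z>0$.*

*(i) Let $\tau=\mathrm{sign}$, let $L$ be fixed, and let all hidden widths be at least $n^{2/3}\ln n$. Then $H/k_n\to z^{2/(1+\alpha)}$ in $\mathbb P_z$-probability, with $\alpha=2^{-L}$ and $c=(8/\pi^2)^{1-\alpha}$.*

*(ii) Let $\tau=\mathrm{sign}$, $L=1$ and $n_1=\lfloor n^\beta\rfloor$ with $0<\beta<2/3$. Then $\mathbb P_z(H>n^\nu)\to1$ for every $\nu<1/2-\beta/4$. In particular, the conclusion of (i) fails.*

*(iii) Let $\tau$ be the ReLU, and let all hidden widths be at least $n^4$. Then Corollary 3 holds, and for fixed $L$ so does Theorem 2.*

We have not tried to optimize the exponent in (iii).

### 3.5 Heuristic argument

This subsection only explains the form of (1). The outputs at distance $h$ from $x$ share a common fluctuation, which cannot be enlarged by choosing among them. The choice exploits only their differences. Two typical strings of this sphere are at distance about $2h$, so their outputs differ like independent variables of variance $QD(2h)$. The maximum of $N$ such variables is about $\sqrt{2QD(2h)\ln N}$.

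The average number of strings involves the larger variance $2QD(h)$ instead, because it also counts networks with an exceptionally large common fluctuation. The two variances agree only when $D$ is essentially linear.

Correlations among the outputs could lower the maximum. By concavity of $D$, the worst case is a linear function of the bits. In that case each flip gains about $\sqrt{2\ln(n/h)}$ standard deviations, and the total is again $\sqrt{2QD(2h)\ln N}$. Every kernel thus lies between two models with the same leading order.

## 4 Conclusions

At sublinear distances, the sequence (1) determines both the distance to the classification boundary of a wide random network and the typical number of strings beyond it. It shows when the simplicity bias of [2] is present and how its strength depends on the activation function and the depth. For ReLU networks of fixed depth, the distance is determined by the output up to Gaussian fluctuations of explicit size.

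We have not treated distances proportional to $n$, fluctuations for kernels with $F'(1)=\infty$, or trained networks. For such rough kernels our proof shows that a nearby oppositely labeled string exists, but gives no efficient way to find it.

## Appendix A. Setup and Gaussian process approximation

**The kernel.** We have $Q=Q_{L+1}$ and $F=F_{L+1}$, where $F_l(1)=1$ and
$$Q_1F_1(t)=\sigma_w^2t+\sigma_b^2,\qquad Q_{l+1}F_{l+1}(t)=\sigma_w^2\,\mathbb E\big[\tau(\sqrt{Q_l}U)\,\tau(\sqrt{Q_l}V)\big]+\sigma_b^2 .$$
Here $U,V$ are standard Gaussians with correlation $F_l(t)$.

As in [17], the last expectation equals $\sum_jc_j^2F_l(t)^j$, where $c_j$ are the Hermite coefficients of $\tau(\sqrt{Q_l}\,\cdot)$. Some $c_j$ with $j\ge1$ is nonzero. By induction, $F$ is a nonconstant power series with nonnegative coefficients summing to one. It is therefore nonnegative, strictly increasing and convex on $[0,1]$, which gives the stated properties of $D$.

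For $\sigma_b=0$ the following formulas are known [18]. For the ReLU,
$$F=\Psi^{\circ L},\qquad\Psi(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,\qquad0\le\Psi'\le1.\tag{3}$$
For the sign,
$$F(1-2\delta)=1-2p^{\circ L}(\delta),\qquad p(\delta)=\frac{\arccos(1-2\delta)}\pi.\tag{4}$$
The function $p$ is $\frac12$-Hölder on $[0,1]$, and $p(\delta)\sim\frac2\pi\sqrt\delta$ as $\delta\downarrow0$. Iterating gives the values of $\alpha$ and $c$ in Section 3.2.

**Gaussian inequalities.** Let $X,Y$ be Gaussian vectors in $\mathbb R^m$.

**(G1)** [15, Theorem 1.2]. Suppose that $\mathbb EX=\mathbb EY$, and put $\Gamma_{ij}=\mathbb E(Y_i-Y_j)^2-\mathbb E(X_i-X_j)^2$. If all $\Gamma_{ij}\ge0$, then $\mathbb E\max X\le\mathbb E\max Y$ (Sudakov–Fernique). In any case,
$$|\mathbb E\max X-\mathbb E\max Y|\le\sqrt{\max_{ij}|\Gamma_{ij}|\,\ln m}.$$

**(G2)** [19]. Suppose that all coordinates of $X$ have variance at most $\sigma^2$. Then $\operatorname{Var}(\max X)\le\sigma^2$, and for $a>0$ each of the events $\pm(\max X-\mathbb E\max X)\ge a$ has probability at most $e^{-a^2/(2\sigma^2)}$. If $X$ is centered, then $\mathbb E\max X\le\sigma\sqrt{2\ln m}$.

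**(G3)** Let $\mu_m$ be the expected maximum of $m$ independent standard Gaussians. The classical expansion $\mu_m^2=2\ln m-\ln\ln m+O(1)$ gives an absolute constant $C_0$ with $\mu_m^2\ge2\ln m-C_0\ln\ln m$ for $m\ge16$.

**(G4)** [16, Theorem 1 and Comment 1]. Suppose that $X,Y$ are centered and that their covariance matrices differ entrywise by at most $\gamma$. For $f\in C^2(\mathbb R)$, with an absolute implied constant,
$$|\mathbb Ef(\max X)-\mathbb Ef(\max Y)|=O\big(\|f''\|_\infty\gamma+\|f'\|_\infty\sqrt{\gamma\ln m}\big).$$

**Conditioning.** In the Gaussian model we rescale so that $Q=1$. For $S\subseteq\{1,\dots,n\}$, let $x^S$ be $x$ with the bits in $S$ flipped, and put
$$\xi(S)=(1-D(|S|))\,\phi(x)-\phi(x^S),\qquad\Xi_h=\max_{|S|\le h}\xi(S).$$
The centered Gaussian process $\xi$ is independent of $\phi(x)$. Its law is invariant under permutations of the coordinates, and
$$\mathbb E\xi(S)^2\le2D(|S|),\qquad\mathbb E(\xi(S)-\xi(S'))^2=2D(|S\triangle S'|)-\big(D(|S|)-D(|S'|)\big)^2.\tag{5}$$
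Under $\mathbb P_z$, the string $x^S$ has the opposite label exactly when $\xi(S)>(1-D(|S|))z$. Hence, for $h\le n/16$,
$$\mathbb P(\Xi_h>z)\le\mathbb P_z(H\le h)\le\mathbb P\big(\Xi_h>(1-D(h))z\big).\tag{6}$$
In the same range, $h\ell\le\ln N\le h(\ell+1)$, and there are at most $2N$ sets with $|S|\le h$. For a vector $g\in\mathbb R^n$ we write $g(S)=\sum_{i\in S}g_i$.

## Appendix B. Proof of Theorem 1

Put $v=D(2h)$, $u=\sqrt{2v\ln N}$ and $r=z/z_h$, so that $(1-D(h))z=ru$. By (5), for $|S|,|S'|\le h$,
$$\mathbb E\xi(S)^2\le2v,\qquad\mathbb E(\xi(S)-\xi(S'))^2\le2v.\tag{7}$$
By (G2), the maximum of $\xi$ over any fixed family of such sets deviates from its mean by $au$ in a given direction with probability at most $N^{-a^2/2}$. We also note that $\ln\ell\ge1$, so $\epsilon\ln N\ge\epsilon\ell\ge C$.

**Proof of (i).** By (7) and (G1), we may compare $\xi$ with independent Gaussians of variance $v$. For $C$ large this gives
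$$\mathbb E\,\Xi_h\le\sqrt{2v\ln(2N)}\le(1+\epsilon/2)u.$$
If $r\ge1+\epsilon$, then (6) gives $\mathbb P_z(H\le h)\le\mathbb P(\Xi_h>ru)\le N^{-\epsilon^2/8}$.

**Lower bound in (ii).** Under $\mathbb P_z$ we have $\mathcal N_h=|\mathcal G|$, where $\mathcal G=\{S:|S|=h,\ \xi(S)>ru\}$. We first construct a small family that meets $\mathcal G$ with high probability.

Put $s=r^2+\epsilon/2$ and $b=\lfloor e^{s\ell}\rfloor$. Since $r\le1-\epsilon$, we have $s\le1$. For $C$ large, $16\le b\le n/h$. Choose $h$ disjoint blocks of $b$ coordinates, and let $\mathcal A$ consist of the sets formed by one coordinate from each block. Then $|\mathcal A|=b^h\le N^s$.

For $S,S'\in\mathcal A$, (5) and the concavity of $D$ give
$$\mathbb E(\xi(S)-\xi(S'))^2=2D(|S\triangle S'|)\ge\frac vh\,|S\triangle S'|.$$
The right side is the increment variance of $\sqrt{v/h}\,g(S)$, where $g$ is a standard Gaussian vector. This linear process is maximized block by block, so (G1) gives $\mathbb E\max_{\mathcal A}\xi\ge\sqrt{vh}\,\mu_b$. By (G3), if $C\ge2C_0+8$,
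$$\mu_b^2\ge2s\ell-2-C_0\ln\ell\ge2(r^2+\epsilon/4)(\ell+1).$$
Since $r^2+\epsilon/4\le1$, it follows that
$$\mathbb E\max_{\mathcal A}\xi\ge u\sqrt{r^2+\epsilon/4}\ge(r+\epsilon/8)u.$$
Therefore $\mathbb P(\mathcal A\cap\mathcal G=\emptyset)\le N^{-\epsilon^2/128}$.

Now let $\mathcal A'$ be the image of $\mathcal A$ under a uniformly random permutation of the coordinates, independent of $\xi$. By invariance, the same bound holds for $\mathcal A'$. Given $\xi$, the probability that $\mathcal A'$ meets $\mathcal G$ is at most $|\mathcal A||\mathcal G|/N$. This is at most $1/2$ when $|\mathcal G|<N^{1-s}/2$. Thus
$$\mathbb P\big(|\mathcal G|<N^{1-s}/2\big)\le2N^{-\epsilon^2/128}.$$
Outside this event, $\mathcal N_h\ge N^{1-s}/2\ge N^{1-r^2-\epsilon}>0$, and in particular $H\le h$.

**Upper bound in (ii).** If $r\le\epsilon/4$, the bound follows from $\mathcal N_h\le N$. Otherwise, let $\bar\xi$ be the average of $\xi(S)$ over $|S|=h$. Its variance is at most $2v$, so $\mathbb P(\bar\xi>\epsilon u/4)\le N^{-\epsilon^2/32}$.

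By permutation invariance and (7), for each $S$ of size $h$,
$$\mathbb E(\xi(S)-\bar\xi)^2=\frac1{2N^2}\sum_{|S'|=|S''|=h}\mathbb E(\xi(S')-\xi(S''))^2\le v.$$
The expected number of such $S$ with $\xi(S)-\bar\xi>(r-\epsilon/4)u$ is therefore at most $N^{1-(r-\epsilon/4)^2}\le N^{1-r^2+\epsilon/2}$. Markov's inequality gives
$$\mathbb P\big(|\mathcal G|>N^{1-r^2+\epsilon}\big)\le N^{-\epsilon^2/32}+N^{-\epsilon/2}.$$
Adding the exceptional probabilities proves (ii). ∎

## Appendix C. Proofs of the corollaries

When $1\le h=o(n)$, we have $N\ge n$ and $\ln N\sim h\ln(n/h)$. Every fixed $\epsilon\in(0,1)$ is then admissible in Theorem 1 for large $n$.

**Proof of Corollary 1.** (a) Integrating Theorem 1 over $z$ gives
$$\mathbb P(|Z|\le(1-\epsilon)z_h)-o(1)\le\mathbb P(H\le h)\le\mathbb P(|Z|\le(1+\epsilon)z_h)+o(1).$$
The density of $|Z|$ is decreasing, so both Gaussian probabilities are within $\epsilon$ of $\mathbb P(|Z|\le z_h)$. Let $\epsilon\downarrow0$.

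(b) We may take $\delta<1$. By (1), the sequence $z_h^2/\ln\binom nh$ is increasing. For $h_+=\lceil(1+\delta)h^*\rceil$ this gives $z_{h_+}^2\ge(1+\delta-o(1))z^2$, so $H\le h_+$ with probability tending to one.

Let $h_-=\lfloor(1-\delta)(h^*-1)\rfloor$. If $h_-\ge1$, then $z_{h_-}^2\le(1-\delta+o(1))z_{h^*-1}^2$ and $z_{h^*-1}<z$. Hence $H>h_-$ with probability tending to one. This is trivial if $h_-=0$. Finally, $h_-<H\le h_+$ implies $|H-h^*|\le1+\delta h^*$.

(c) For fixed $h$, monotonicity and concavity give $D(1)\le D(2h)\le2hD(1)$. Thus $z_h\to0$ if and only if $D(1)\ln n\to0$, and $z_1\to\infty$ if and only if $D(1)\ln n\to\infty$. Apply (a). ∎

**Proof of Corollary 2.** For $h=\lfloor ak_n\rfloor$ with $a>0$ fixed, we have $D(2h)\sim c(4h/n)^\alpha$ and $\ln N\sim h\ln n/(1+\alpha)$. Hence $z_h^2\to a^{1+\alpha}$, and Theorem 1 gives the convergence under $\mathbb P_z$. Integrating over $z$ shows that $H/k_n$ converges in law to $|Z|^{2/(1+\alpha)}$.

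It remains to prove uniform integrability. For integers $k_n\le h\le n^{3/4}$ we have $z_h^2\ge\frac12D(2k_n)\,h\ln n\ge c'h/k_n$, with a constant $c'>0$. Theorem 1(ii) with $\epsilon=1/2$ gives
$$\mathbb P(H>h)\le2e^{-c'h/(8k_n)}+4e^{-h/512}.$$
At $h=\lfloor n^{3/4}\rfloor$ this is smaller than any inverse power of $n$, and $H\le n$ always. So $H/k_n$ is bounded in $L^2$, and the means converge.

If $F'(1)=\infty$ and $h=\lfloor a\sqrt{n/\ln n}\rfloor$, then $nD(2h)/h\to\infty$. Thus $z_h\to\infty$ for every $a>0$, and Corollary 1(a) gives the last claim. ∎

**Proof of Corollary 3.** We use the small-angle expansion that underlies the known $L^{-2}$ convergence of ReLU correlations [20]. Let $h=o(n)$, $\cos\theta_0=1-4h/n$ and $\cos\theta_{l+1}=\Psi(\cos\theta_l)$. By (3), the angles decrease and $\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+O(\theta_l^3)$. Taking reciprocals and summing gives, uniformly in $L$,
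$$\frac1{\theta_L}=\frac1{\theta_0}+\frac L{3\pi}\big(1+O(\theta_0)\big).$$
Since $\theta_0\sim\sqrt{8h/n}$ and $2D(2h)\sim\theta_L^2$, we get
$$z_h\sim f(h):=\frac{\sqrt{h\ln(n/h)}}{\sqrt{n/(8h)}+L/(3\pi)}.$$

The function $f$ is strictly increasing on $(0,n/e]$. As $n\to\infty$, it tends to zero at each fixed $h$ and to infinity at $h=\delta n$ for each small fixed $\delta>0$. Hence $h_n$ exists, tends to infinity, and is $o(n)$.

The denominator of $f$ is decreasing. So $f(ah_n)\ge(\sqrt a-o(1))z$ for $a>1$, and $f(ah_n)\le(\sqrt a+o(1))z$ for $a<1$. Theorem 1 now gives $H/h_n\to1$. The two asymptotic formulas follow by keeping the dominant term of the denominator. ∎

## Appendix D. Proof of Theorem 2

Put
$$t=\sqrt{\ln\frac{2\kappa n}{\pi z^2}},\qquad\sigma_0^2=\frac{4\kappa}n,\qquad h=\left\lfloor\bar h+w\frac{\sqrt{2\bar h}}{\ln n}\right\rfloor,\qquad\omega=\frac{\sigma_0\sqrt{2\bar h}}t .$$
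Then $\sigma_0n\Phi'(t)=z$, $t^2\sim\ln n$, $h\sim\bar h\asymp\sqrt{n/\ln n}$ and $\omega\asymp n^{-1/4}(\ln n)^{-3/4}$. We will prove the convergence in law
$$\frac{\Xi_h-z}\omega\Longrightarrow w+Z.\tag{8}$$
Since $D(h)=O(n^{-1/2})=o(\omega)$, the theorem follows from (6) and (8).

By (2) and concavity, for $0\le j\le2h$,
$$0\le\sigma_0^2j-2D(j)=O\big((j/n)^{3/2}\big).\tag{9}$$

**Step 1: the linear model.** For $g\in\mathbb R^n$, let $g_{(h)}$ be its $h$-th largest coordinate, and let $T(g)=\max_{|S|=h}g(S)$. We claim that, for a standard Gaussian vector $g$,
$$\frac{\sigma_0T(g)-z}\omega\Longrightarrow w+Z.\tag{10}$$
This is a case of the classical limit theory of extreme sums [21], and we include a proof.

Let $K(a)=\#\{i:g_i>t+a\}$. This variable is binomial, and when $at\to0$,
$$\mathbb EK(a)=\bar h\,\big(1-(1+o(1))\,at\big).\tag{11}$$
Chebyshev's inequality gives $K(0)-h=O_{\mathbb P}(\sqrt{\bar h})$ and $g_{(h)}-t=O_{\mathbb P}(1/(t\sqrt{\bar h}))$. Therefore
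$$\Big|T(g)-ht-\sum_i(g_i-t)_+\Big|\le|K(0)-h|\,|g_{(h)}-t|=O_{\mathbb P}(1/t).$$

The sum has mean $n\Phi'(t)-\bar ht$. For fixed $j$, we have $\mathbb E(Z-t)_+^j\sim j!\,\Phi(-t)/t^j$. So the variance of the sum is asymptotic to $2\bar h/t^2$, and its third-moment Lyapunov ratio is $O(\bar h^{-1/2})$. Since $(h-\bar h)t=(w+o(1))\sqrt{2\bar h}/t$, Lyapunov's central limit theorem gives (10).

**Step 2: coupling on the sphere.** Let $X(S)=\phi(x)-\phi(x^S)$, without conditioning, and let $M^\circ=\max_{|S|=h}X(S)$. As for mixed $p$-spin models, we expand the covariance in powers of the overlap. For $|S|=|S'|=h$,
$$\mathbb EX(S)X(S')=2D(h)-D(2h)+\sum_{j\ge1}\frac{F^{(j)}(1-4h/n)}{j!}\left(\frac{4|S\cap S'|}n\right)^j.$$
The expansion is valid because the power series of $F$ has nonnegative coefficients. The constant term is nonnegative by concavity, and each other term is a positive semidefinite kernel. We can therefore realize $X$ on this sphere as
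$$X(S)=\sigma g(S)+R(S),\qquad\sigma^2=\frac4nF'(1-4h/n),$$
where $g$ is a standard Gaussian vector and $R$ is an independent centered Gaussian process.

By convexity and (2),
$$\kappa\ge F'(1-s)\ge\frac{F(1-s)-F(1-2s)}s=\kappa-O(\sqrt s).$$
Hence $\sigma_1^2:=\sigma_0^2-\sigma^2$ is nonnegative and $O(n^{-5/4})$. Let $g'$ be a further independent standard Gaussian vector, and put
$$R'(S)=\sigma_1g'(S),\qquad G=\frac{\sigma g+\sigma_1g'}{\sigma_0},\qquad M'=\max_{|S|=h}\big(\sigma g(S)+R'(S)\big)=\sigma_0T(G).$$
The vector $G$ is standard Gaussian, so (10) applies to $M'$. By (9), both $R(S)$ and $R'(S)$ have variance at most $\sigma_1^2h=O(n^{-3/4})$, and
$$0\le\mathbb E(R'(S)-R'(S'))^2-\mathbb E(R(S)-R(S'))^2=O\big((|S\triangle S'|/n)^{3/2}\big).\tag{12}$$
Applying (G1) conditionally on $g$ gives
$$\mathbb E(M^\circ\mid g)\le\mathbb E(M'\mid g).\tag{13}$$

**Step 3: localization.** We show that (13) is nearly an equality by restricting to a family on which the error in (12) is small. Put $\rho=n^{-1/8}\ln n$ and $q=n^{3/8}\ln^2n$. Let $\mathcal B(g)$ be the family of sets $S$ of size $h$ such that
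$$\{i:g_i>t+\rho\}\subseteq S\subseteq\{i:g_i\ge t-\rho\}.$$
Consider the events
$$E_1=\big\{|g_{(h)}-t|\le\rho/3,\ \ \#\{i:|g_i-t|\le\rho\}\le q\big\},\qquad E_2=\{\|G-g\|_\infty\le\rho/3\}.$$
Both have probability $1-O(n^{-10})$. For $E_1$ this follows from (11) and the Chernoff bound, because $\bar h\rho t\asymp n^{3/8}\ln n$ while $\sqrt{\bar h}=O(n^{1/4})$. For $E_2$ it follows from $\operatorname{Var}(G_i-g_i)=O(n^{-1/4})$ and a union bound.

On $E_1$, the family $\mathcal B(g)$ is nonempty and has at most $2^q$ members, any two of which differ in at most $q$ coordinates. The event $E_1$ and the family depend only on $g$. By (12) and the error bound in (G1), on $E_1$,
$$\mathbb E\Big(\max_{\mathcal B(g)}X\Bigm|g\Big)\ge\mathbb E\Big(\max_{S\in\mathcal B(g)}\sigma_0G(S)\Bigm|g\Big)-O\big(q^{5/4}n^{-3/4}\big).$$
The error is $O(n^{-9/32}(\ln n)^{5/2})=o(\omega)$.

On $E_1\cap E_2$ we have $|G_{(h)}-t|\le2\rho/3$. The indices of the $h$ largest coordinates of $G$ then form a member of $\mathcal B(g)$, so the maximum on the right equals $M'$.

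By (G2), both $\max_{|S|=h}|X(S)|$ and $\max_{|S|\le h}\sigma_0|G(S)|$ have $L^2$ norm $O(\sigma_0\sqrt{h\ln N})=O(1)$. By Cauchy–Schwarz, the exceptional events contribute $O(n^{-5})$ to the expectations. We conclude that
$$\mathbb EM^\circ\ge\mathbb EM'-o(\omega).\tag{14}$$

Together, (13) and (14) give $\mathbb E\,|\mathbb E(M^\circ\mid g)-\mathbb E(M'\mid g)|=o(\omega)$. By (G2), the conditional standard deviations of $M^\circ$ and $M'$ given $g$ are $O(n^{-3/8})=o(\omega)$. Hence $\mathbb E|M^\circ-M'|=o(\omega)$, and $(M^\circ-z)/\omega\Rightarrow w+Z$.

**Step 4: from the sphere to the ball.** For the original process, let $M=\max_{|S|\le h}X(S)\ge M^\circ$. By (9) and (G1),
$$\mathbb EM\le\sigma_0\,\mathbb E\max_{|S|\le h}G(S)=\mathbb EM'+O(n^{-5}).$$
The equality holds because the two linear maxima differ only if $G$ has fewer than $h$ positive coordinates, which has exponentially small probability. By (14), $\mathbb E|M-M^\circ|=o(\omega)$.

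Finally, $X(S)-\xi(S)=D(|S|)\phi(x)$, so $|M-\Xi_h|\le D(h)|\phi(x)|=o_{\mathbb P}(\omega)$. This proves (8). ∎

## Appendix E. Proof of Theorem 3

In this appendix, $\widehat{\mathbb P}_z$ denotes the conditional law of the finite network, while $\mathbb P_z$ and $\Xi_h$ refer to the Gaussian model. Given the hidden layers, $\phi/\sqrt Q$ is a centered Gaussian process. We call its covariance $\widehat K$.

**Proposition 1 (transfer).** *Fix $z>0$ and let $1\le h=o(n)$. Let $\gamma=\gamma_n$ be such that, with probability tending to one,*
$$|\widehat K(y,y')-F(y\cdot y'/n)|\le\gamma\quad\text{for all }y,y'\text{ within distance }h\text{ of }x.\tag{15}$$
*If $\eta=\eta_n\in(0,1]$ satisfies $D(h)+\sqrt{\gamma\ln N}=o(\eta)$, then*
$$\mathbb P(\Xi_h>z+\eta)-o(1)\le\widehat{\mathbb P}_z(H\le h)\le\mathbb P(\Xi_h>z-\eta)+o(1).$$

*Proof.* Conditioning reweights the law of the hidden layers in proportion to $\widehat K(x,x)^{-1/2}e^{-z^2/(2\widehat K(x,x))}$, interpreted as zero if $\widehat K(x,x)=0$. This weight is at most $1/z$ and tends in probability to $e^{-z^2/2}$. So (15) still has probability $1-o(1)$ under $\widehat{\mathbb P}_z$.

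Fix hidden layers satisfying (15). Under the conditioning,
$$\frac{\phi(x^S)}{\sqrt Q}=\frac{\widehat K(x,x^S)}{\widehat K(x,x)}\,z-\widehat\xi(S),$$
where $\widehat\xi$ is a centered Gaussian process whose covariance differs from that of $\xi$ by $O(\gamma)$. The first term is $z+o(\eta)$, uniformly in $|S|\le h$. Thus, for large $n$,
$$\{\max\widehat\xi>z+\eta/2\}\subseteq\{H\le h\}\subseteq\{\max\widehat\xi>z-\eta/2\}.$$
Apply (G4) to smooth steps of width $\eta/2$. The error is $O(\gamma/\eta^2+\sqrt{\gamma\ln N}/\eta)=o(1)$. ∎

To transfer a first-order law, let $h$ be the integer part of $a$ times the predicted distance, with $a\ne1$ fixed. By Appendix C, $z_h$ stays bounded away from $z$, and $D(h)\to0$. Take for $\eta$ a small constant. By (6) and Theorem 1, for large $n$,
$$\mathbb P(\Xi_h>z-\eta)\le\mathbb P_{z-\eta}(H\le h)\to0\quad\text{if }a<1,$$
$$\mathbb P(\Xi_h>z+\eta)\ge\mathbb P_{z+2\eta}(H\le h)\to1\quad\text{if }a>1.$$
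It therefore suffices to prove (15) with $\gamma\ln N\to0$. We do this layer by layer, in the manner of [17]. For both activation functions, changing $\sigma_w$ only rescales the output.

**Proof of (i).** Take $\sigma_w=1$ and $h\asymp k_n$, and put $\Delta_l=(h/n)^{2^{-l}}$. The definition of $k_n$ gives $\Delta_L\ln N=O(1)$. Since $h=O(n^{1/3}(\ln n)^{-2/3})$, for $1\le l\le L$ we also have
$$\frac{\ln N}{n_l\Delta_l}\le\frac{\sqrt{nh}\,\ln n}{n_l}\to0.\tag{16}$$

For a pair $y,y'$ in the ball, let $\widehat\delta_l$ be the fraction of neurons in layer $l$ whose signs at $y$ and $y'$ differ. Let $\widehat\delta_0=\delta_0$ be the fraction of differing input bits, and put $\delta_l=p(\delta_{l-1})=O(\Delta_l)$. Given the earlier layers, $n_l\widehat\delta_l$ is binomial with success probability $p(\widehat\delta_{l-1})$.

Bernstein's inequality and a union bound show that, with probability tending to one, for all pairs and layers,
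$$|\widehat\delta_l-p(\widehat\delta_{l-1})|=O\left(\sqrt{\frac{p(\widehat\delta_{l-1})\ln N}{n_l}}+\frac{\ln N}{n_l}\right).$$
Suppose that $\widehat\delta_{l-1}-\delta_{l-1}=o(\Delta_{l-1})$ uniformly over the pairs. The Hölder continuity of $p$ gives $p(\widehat\delta_{l-1})-\delta_l=o(\Delta_l)$, and (16) then gives $\widehat\delta_l-\delta_l=o(\Delta_l)$. By induction this holds for $l=L$. Since $\widehat K=1-2\widehat\delta_L$, (4) yields (15) with $\gamma=o(\Delta_L)$, and so $\gamma\ln N\to0$.

**Proof of (ii).** We may assume $\nu>1/3$. Put $m=n_1$, $h=\lfloor n^\nu\rfloor$ and $k=\lfloor\sqrt m/\ln^2n\rfloor$. With $\sigma_w=1$, write
$$\phi(y)=m^{-1/2}\sum_{j=1}^ma_j\operatorname{sign}u_j(y),\qquad u=\phi^{(1)},$$
where the $a_j$ are standard Gaussians. Conditioning on $\phi(x)=z$ does not change the law of $u$, and it shifts the $a_j$ uniformly by $O_{\mathbb P}(m^{-1/2})$. So with probability tending to one $\max_j|a_j|\le\ln n$. For large $n$, reversing the label then requires at least $2k$ neurons to change sign.

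The number of $j$ with $|u_j(x)|\le k/m$ is binomial with mean at most $0.8k$, so it is at most $k$ with probability tending to one. On these events, $H\le h$ implies that for some $y$ in the ball there are $k$ neurons with $|u_j(y)-u_j(x)|>k/m$.

For fixed $y$ these increments are independent centered Gaussians of variance at most $4h/n$. By a union bound, the last event has probability at most
$$(n+1)^h(2m)^k\exp\left(-\frac{nk^3}{8hm^2}\right)=\exp\big(n^{\nu+o(1)}-n^{1-\nu-\beta/2+o(1)}\big).$$
This tends to zero because $\nu<1/2-\beta/4$.

**Proof of (iii).** Take $\sigma_w^2=2$, so that $Q=2$. Put
$$\widehat K_0(y,y')=\frac{y\cdot y'}n,\qquad\widehat K_l(y,y')=\frac{\tau(\phi^{(l)}(y))\cdot\tau(\phi^{(l)}(y'))}{n_l},$$
and let $\widehat c_l$ be the associated correlation coefficient. Then $\widehat K=\widehat K_L$. Given the earlier layers, the ratio
$$\frac{\widehat K_l(y,y')}{\sqrt{\widehat K_{l-1}(y,y)\,\widehat K_{l-1}(y',y')}}$$
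is an average of $n_l$ independent variables with mean $\Psi(\widehat c_{l-1}(y,y'))$ and uniformly bounded subexponential norm.

Let $\lambda=C'\sqrt{\ln N}/n^2$, with $C'$ a large absolute constant. There are at most $L(2N)^2\le4N^3$ choices of a pair and a layer. Applying Bernstein's inequality to successive layers shows that, with probability tending to one, all these ratios are defined and lie within $\lambda$ of their conditional means.

On this event, each layer multiplies the diagonal entries by $1+O(\lambda)$, and $\widehat c_l=\Psi(\widehat c_{l-1})+O(\lambda)$. Since $\Psi$ is $1$-Lipschitz and $L\lambda\to0$, (15) holds with $\gamma=O(L\lambda)$. As $\ln N\le n$ and $L=o(\sqrt n)$,
$$\gamma\ln N=O\big(L(\ln N)^{3/2}/n^2\big)\to0,$$
which transfers Corollary 3.

For fixed $L$ and $h$ as in Appendix D, the same estimate gives $\gamma\ln N=o(1/n)$. Proposition 1 then applies with $\eta=n^{-1/3}=o(\omega)$, and (8) gives the conclusion of Theorem 2. ∎
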